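# A short proof of the efficient influence function for occupation probabilities of coarsened multistate processes

Claude

*Autonomous unpublished manuscript*

## Summary

Maltzahn et al. (2026) obtained the efficient influence function of a counterfactual occupation probability for a non-Markov multistate process coarsened by baseline exposure and right censoring. We prove their formula from two conditional expectation identities. One follows from the product rule and the other from iterated expectations. The proof needs no projection formula, no stochastic calculus and no characterization of the tangent space. It allows unbounded inverse probability weights and shows exactly when the efficiency bound is finite. The first identity also gives the robustness and the remainder of the one-step estimator.

*Some key words:* Augmented inverse probability weighting; Coarsening at random; Information operator; Multistate model; Occupation probability.

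## 1. Introduction

A patient falls ill, recovers and relapses; an employee moves between work and sick leave. Such histories are multistate processes, and they are often summarized by the probability of occupying a given state at a given time. In an observational study each history is seen under one treatment only, and only until a censoring time that may depend on what has happened so far.

Maltzahn et al. (2026) treat this problem under coarsening at random, with time-varying covariates and no Markov assumption. Their main result is the efficient influence function of the occupation probability, their equation (11). Following Robins & Rotnitzky (1992) and Hubbard et al. (2000), they quote one theorem that reduces the problem to a projection and another that expresses the projection as a martingale integral. They then compute the integrand. The underlying theory is developed by van der Laan & Robins (2003) and van der Vaart (2004). Sandqvist (2026) gives the influence function and a bias formula for general censored outcomes with bounded weights. For independent censoring, Mao (2026, Appendix C.2) verifies the projection briefly by the martingale isometry, taking as known that the censoring tangent space consists of martingale integrals.

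In this paper we write down a full-data submodel whose observed score is the proposed influence function. This replaces the general theory as well as the computation.

The ingredients have a history. Obtaining an efficient influence function by inverting the information operator is classical (Bickel et al., 1993; van der Vaart, 1998, §25.5). Closed forms of the inverse under monotone coarsening, which correspond to our variable $D$, are also known, as is the view of treatment assignment as a stage of coarsening (Robins et al., 1994; van der Laan & Robins, 2003; Tsiatis, 2006). So is approximation by bounded full-data scores; see Wu & Cui (2026) for a recent use. Our contribution is a direct verification in continuous time that serves as the entire proof, together with an inequality that handles unbounded weights.

Section 2 states the theorem and the two identities. Section 3 treats the one-step estimator, including a rate condition that must be read with care. Section 4 is a brief discussion, and the appendices contain the proofs.

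## 2. Efficient influence function under exposure and right censoring

### 2.1. Data, target and identifiability criteria

For $b\in\{0,1\}$, let $Z_b$ be a càdlàg process on a finite state space, with absorption time $\tau_b$. Let $X_b$ consist of the baseline variables $W$, the path of $Z_b$ and the path of a càdlàg covariate process, both stopped at $\tau_b$. Write $\bar X_b(u)$ for this history up to time $u$. The full data $X=(X_0,X_1)$ have law $F$. We fix an arm $a$, a state $j$ and a time $t_0>0$. The target is
$$
\psi=E(H),\qquad H=1\{Z_a(\tau_a\wedge t_0)=j\}.
$$

Let $A$ be the treatment and $C_b$ the censoring time in arm $b$, with $C_b=\infty$ unless $C_b<\tau_b$. We use the criteria of Maltzahn et al. (2026).

1. *Consistency.* We observe $O=\{A,C,\bar X_A(C)\}$, where $C=C_A$.
2. *Positivity.* For each $b$, $\mathrm{pr}(A=b\mid W)\,\mathrm{pr}(C_b>t_0\mid X_b)>0$ almost surely.
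3. *Coarsening at random.* For each $b$, $(X_b,C_b)$ is independent of $A$ given $W$, and $\mathrm{pr}(A=b,C_b\in du\mid X)$ depends on $X$ only through $\bar X_b(u)$.

As in their paper, censoring has a hazard rate. Hence
$$
\mathrm{pr}(A=b,\,C>u\mid X)=\pi_b\,G_b(u),\qquad G_b=e^{-\Lambda_b},\qquad \Lambda_b(u)=\int_0^u\lambda_b(s)\,ds. \tag{1}
$$
Here $\pi_b$ is a function of $W$, and $\lambda_b(u)$ is a function of $\bar X_b(u)$ that vanishes after $\tau_b$. We drop the subscript on these quantities when $b=a$.

### 2.2. Statistical model and its scores

The model lets $F$ and the two kernels in (1) vary freely, subject to positivity. Any such choice satisfies the criteria if $A$, $C_0$ and $C_1$ are drawn independently given $X$.

The law $P$ of $O$ and the target depend on $F$ only through the laws of $X_0$ and $X_1$. They are therefore unchanged if $F$ is replaced by the law $F^\circ$ that has the same two marginals and makes the arms independent given $W$.

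A submodel through $P$ is a curve of parameters, starting at a parameter that generates $P$, along which the law of $(X,A,C)$ is differentiable in quadratic mean. Its observed score and the derivative of the target are
$$
s=E(h\mid O)+v,\qquad \dot\psi=E(Hh). \tag{2}
$$
Here $h=h(X)$ is the score of the full-data law. The score $v$ of the kernels is a function of $O$ with $E(v\mid X)=0$, under both $F$ and $F^\circ$. Appendix A checks these routine facts.

A *gradient* is a mean-zero $\varphi\in L_2(P)$ with $E(\varphi s)=\dot\psi$ for every submodel. The *efficient influence function* is the unique gradient in the tangent space, which is the closed linear span of the scores. We write $\mathbb T_F$, $\mathbb T_\pi$ and $\mathbb T_G$ for the closed spans obtained by varying one component only.

### 2.3. Identification and the efficient influence function

Let $\mathcal F_0=\sigma(W)$ and $\mathcal F_u=\sigma\{\bar X_a(u)\}$ for $0<u\le\infty$. Adapted processes are always taken to be jointly measurable. Fix such a version, with values in $[0,1]$, of
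$$
\eta(u)=E(H\mid\mathcal F_u).
$$
Thus $\eta(u)=H$ for $u\ge t_0$. Put $Q=\eta(0)$ and $dM(u)=d1\{C\le u\}-1\{C\ge u\}\,d\Lambda(u)$, and define
$$
U=\frac{1\{A=a,\,C>t_0\}H}{\pi G(t_0)},\qquad
IF_\pi=\Big(\frac{1\{A=a\}}{\pi}-1\Big)Q,\qquad
IF_G=-\frac{1\{A=a\}}{\pi}\int_{(0,t_0]}\frac{\eta}{G}\,dM .
$$
Finally, let
$$
IF_0=U-\psi,\qquad \mu=U-IF_\pi-IF_G. \tag{3}
$$
Since $C=\infty$ after an observed absorption and $\Lambda$ is then constant, these are the terms in equations (10)–(13) of Maltzahn et al. (2026).

**Theorem 1.** *Assume criteria 1–3, and let*
$$
V=\psi(1-\psi)+E\Big\{\Big(\frac1\pi-1\Big)Q(1-Q)\Big\}+E\int_0^{t_0}\frac{\eta(1-\eta)}{\pi G}\,d\Lambda .
$$

*(a) The target and the regressions are identified by $\psi=E(U)$ and*
$$
\eta(u)=E\{\pi G(u)\,U\mid \mathcal F_u,\ A=a,\ C>u\}\qquad(0\le u\le t_0). \tag{4}
$$

*(b) If $V<\infty$, the efficient influence function of $\psi$ is*
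$$
\mu-\psi=IF_0-IF_\pi-IF_G,
$$
*and its variance is $V$. If $V=\infty$, no gradient exists.*

*(c) If $IF_0\in L_2(P)$, then $V<\infty$, and $IF_\pi$ and $IF_G$ are the orthogonal projections of $IF_0$ on $\mathbb T_\pi$ and $\mathbb T_G$.*

Formula (4) gives their expressions (14) and (15) for $\eta$ and $Q$. Their argument projects $IF_0$, so it concerns the case $IF_0\in L_2(P)$. Theorem 1 therefore contains their result. Part (c) is deduced from part (b) and is not used to prove it.

To explain the proof, regard assignment to the other arm as censoring at time zero. Let $R=C$ if $A=a$ and $R=0$ otherwise, and set
$$
S(u)=\mathrm{pr}(R>u\mid X)=\pi G(u),\qquad K(u)=1/S(u)\qquad(0\le u\le t_0).
$$

Call $B$ a *weight* if it is adapted, right-continuous and of finite variation on $[0,t_0]$, and $dB$ has an adapted density with respect to a deterministic $\sigma$-finite measure. Weights start from $B(0-)=1$ and are held constant after $t_0$. Both $S$ and $K$ are weights. Integrals without limits are pathwise integrals over $[0,t_0]$, *including the atom at zero*.

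For a weight $B$ and an adapted process $e$ with $e(u)=H$ for $u>t_0$, define
$$
\mu(B,e)=B(R)e(R)-\int_{[0,R]}e\,dB,
$$
$$
D(B,e)=B(t_0)H-\int e\,dB=H+\int(H-e)\,dB .
$$
The first is a function of $O$. The second is the value it would take if $R=\infty$, and is a function of $X_a$.

The measure $dK$ has an atom $1/\pi-1$ at zero and equals $K\,d\Lambda$ on $(0,t_0]$. Therefore
$$
\mu=\mu(K,\eta). \tag{5}
$$
Indeed, both sides equal $Q$ when $A\ne a$. When $A=a$, the term $U$ and the jump part of $-IF_G$ add to $K(R)\eta(R)$. The remaining terms of (3) add to $-\int_{[0,R]}\eta\,dK$.

**Lemma 1.** *Let $B$ be a weight.*

*(i) If $\int|e|(|dB|+|dS|)<\infty$ almost surely, then $E\{\mu(B,e)\mid X\}=D(SB,e)$.*

*(ii) If $E\int|H-\eta|\,|dB|<\infty$, then $E\{D(B,\eta)\mid O\}=\mu(B,\eta)$ under $F^\circ$, and both sides have mean $\psi$.*

Suppose for the moment that $K$ is bounded, so that $D=D(K,\eta)$ is bounded. Since $SK=1$, the lemma gives
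$$
E(\mu\mid X)=H,\qquad E(D\mid O)=\mu, \tag{6}
$$
the second under $F^\circ$. Efficiency now takes three steps.

1. The function $\mu-\psi=E(D-\psi\mid O)$ is the score of the submodel $dF_\varepsilon=\{1+\varepsilon(D-\psi)\}\,dF^\circ$.
2. For any kernel score $v$, computing under $F^\circ$ gives $E(\mu v)=E(Dv)=0$.
3. For any full-data score $h$, we have $E\{\mu E(h\mid O)\}=E(\mu h)=E(Hh)$.

By (2), the last two steps make $\mu-\psi$ a gradient, and the first puts it in the tangent space. Appendix B proves the lemma and removes the bound on $K$.

## 3. Properties of the one-step estimator

### 3.1. Robustness

Let $\mu^*$ be (3) evaluated at working values $(\pi^*,G^*,Q^*,\eta^*)$. Here $\pi^*\in(0,1]$ and $Q^*$ are functions of $W$, the process $\eta^*$ is adapted, and $G^*=\prod(1-d\Lambda^*)>0$ on $[0,t_0]$. The cumulative hazard $\Lambda^*$ is constant after absorption and has an adapted density with respect to a deterministic $\sigma$-finite measure. This covers Cox–Breslow estimates with the sample held fixed.

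Put $\rho=\pi G/(\pi^*G^*)$. So that the expectations below converge absolutely, we assume
$$
E\Big[\{1+\rho(0)\}(1+|Q^*|)+\int_{(0,t_0]}(1+|\eta^*|)\,\rho\,d(\Lambda+\Lambda^*)\Big]<\infty. \tag{7}
$$
This holds, for example, if $Q^*$, $\eta^*$ and $1/(\pi^*G^*)$ are bounded.

**Proposition 1.** *Under criteria 1–3 and (7),*
$$
P\mu^*-\psi=P\Big\{\Big(\frac{\pi}{\pi^*}-1\Big)(Q-Q^*)\Big\}
+P\Big\{\frac{1\{A=a\}}{\pi^*}\int_{(0,C\wedge t_0]}\frac{\eta^*-\eta}{G^*}\,d(\Lambda-\Lambda^*)\Big\}. \tag{8}
$$
*In particular, $P\mu^*=\psi$ if at least one of $\pi^*,Q^*$ and at least one of $G^*,\eta^*$ are correct.*

This gives the robustness property (24) and the remainder (26) of Maltzahn et al. (2026), with the at-risk indicator made explicit. Taking $\eta^*=0$ on $(0,t_0]$ covers their partially augmented estimator. Taking also $Q^*=0$ covers inverse probability weighting.

### 3.2. Convergence rates

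Let $P_n$ be the empirical measure of $n$ independent copies of $O$, and let $\|\cdot\|$ be the $L_2(P)$ norm. Let $\hat\mu$ be (3) evaluated at estimates of the kind described in §3.1. The one-step estimator is $P_n\hat\mu$. Define
$$
J(t)=1\{A=a\}\int_{(0,C\wedge t]}(\hat\eta-\eta)\,d(\Lambda-\hat\Lambda).
$$

**Assumptions.**

1. *Positivity.* There is a constant $\delta>0$ with $\hat\pi\ge\delta$ and $\hat G(t_0)\ge\delta$.
2. *Rates.* We have $\|\hat\pi-\pi\|\,\|\hat Q-Q\|=o_p(n^{-1/2})$. In addition, at least one of $P|\int\hat G^{-1}dJ|$ and $P\sup_{t\le t_0}|J(t)|$ is $o_p(n^{-1/2})$.
3. *Empirical process.* The functions $\hat\mu$ lie in a Donsker class, and $\|\hat\mu-\mu\|=o_p(1)$.

**Corollary 1.** *Under these assumptions and $V<\infty$,*
$$
P_n\hat\mu-\psi=P_n(\mu-\psi)+o_p(n^{-1/2}).
$$

The first rate follows from condition (27) of Maltzahn et al. (2026) by the triangle inequality. Their condition (28) bounds the norm of the integral defining $J$, without displaying its limits. It implies our second rate if it is read with a supremum over the upper limit, or with $1/\hat G$ in the integrand. Some such reading is needed: Appendix D shows that the conclusion can fail for general estimators if only $J(t_0)$ is controlled. This point does not affect Theorem 1.

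## 4. Discussion

### 4.1. Role of the assumptions

Coarsening at random enters Lemma 1(ii) through one fact: the likelihood of being censored at $r$ is $\mathcal F_r$-measurable. Conditioning on the observed data then amounts to conditioning on the history at a fixed time. No structure of the transitions or covariates is used. Independence of the arms is not an added assumption, since $F^\circ$ generates the same observed law and target as $F$.

### 4.2. Expected length of stay

Appendix B uses the fact that $H$ is binary only to evaluate two conditional moments. For any $\mathcal F_{t_0}$-measurable $H\in[0,1]$, the same argument shows that $\mu-\psi$ is efficient whenever $E\int|H-\eta|\,dK<\infty$. This applies to the fraction of $[0,t_0]$ spent in state $j$. The expected length of stay is therefore covered without a functional chain rule.

## Appendix A. Scores under coarsening at random

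Suppose a curve of laws is differentiable in quadratic mean with score $\ell$. From the definition, its likelihood ratio is $1+\varepsilon\ell+o_p(\varepsilon)$, and the mean of a bounded variable $Y$ has derivative $E(Y\ell)$. Moreover, the law of any statistic $T$ is differentiable in quadratic mean with score $E(\ell\mid T)$ (van der Vaart, 1998, §25.5). These are the only facts about scores that we use.

Write the score of $(X,A,C)$ as $\ell=h+v_\pi+v_G$, where
$$
h=E(\ell\mid X),\qquad h+v_\pi=E(\ell\mid X,A).
$$
Dividing the likelihood ratio of $(X,A)$ by that of $X$ gives $1+\varepsilon v_\pi+o_p(\varepsilon)$. By (1) this quotient is a function of $(A,W)$, so $v_\pi$ is too. Dividing the likelihood ratio of $(X,A,C)$ by that of $(X,A)$ shows likewise that $v_G$ is a function of $O$. This proves (2) with $v=v_\pi+v_G$.

By construction, $E(v_\pi\mid X)=0$ and $E(v_G\mid X,A=b)=0$. Written as integrals against the kernels in (1), these equations involve only $W$ and only $X_b$, respectively. Hence they hold under every full-data law with the same two marginals, including $F^\circ$.

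## Appendix B. The observed data influence function

### B.1. Proof of Lemma 1

(i) Given $X$, the time $R$ has law $-dS$ on $[0,t_0]$ and exceeds $t_0$ with probability $S(t_0)$. Also $\mathrm{pr}(R\ge u\mid X)=S(u-)$. By Fubini's theorem,
$$
E\{\mu(B,e)\mid X\}=S(t_0)B(t_0)H-\int e(u)\{B(u)\,dS(u)+S(u-)\,dB(u)\}.
$$
The measure in braces is $d(SB)$, by the product rule.

(ii) Write $D=D(B,\eta)$. Because $dB$ has an adapted density, iterated expectations show that the part of $\int(H-\eta)\,dB$ after a fixed time $r$ has mean zero given $\mathcal F_r$. In the rest of $D$, only $H$ is not $\mathcal F_r$-measurable. Hence
$$
E(D\mid\mathcal F_r)=\eta(r)+\int_{[0,r]}\{\eta(r)-\eta(u)\}\,dB(u)=:m(r).
$$
Here $m(R)=\mu(B,\eta)$. Also $m(0)=Q$, so $E(D)=\psi$.

Let $g(r)$ be the conditional density of $\{A=a,\,C\in dr\}$ given $X$ with respect to $\nu$, Lebesgue measure plus a unit mass at infinity. Let $f(O)$ be bounded, with value $f_r$ on $\{A=a,\,C=r\}$. Both $g(r)$ and $f_r$ are $\mathcal F_r$-measurable, so
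$$
E[1\{A=a\}fD]=\int_{(0,\infty]} E\{f_r\,g(r)D\}\,\nu(dr)
=\int_{(0,\infty]} E\{f_r\,g(r)m(r)\}\,\nu(dr)=E[1\{A=a\}f\,m(R)].
$$
These integrals converge absolutely, since $|m(r)|\le E(|D|\mid\mathcal F_r)$.

Finally, $E[1\{A\ne a\}f\mid X]$ is a function of $X_{1-a}$. Under $F^\circ$ we have $E(D\mid X_{1-a})=E(D\mid W)=m(0)$. Hence $E[1\{A\ne a\}fD]=E[1\{A\ne a\}f\,m(R)]$ as well. ∎

### B.2. Identification: proof of Theorem 1(a)

Since $U=1\{R>t_0\}H/S(t_0)$, we have $E(U\mid X)=H$. The variable $U$ vanishes outside $\{R>u\}$, and this event has probability $S(u)$ given $\mathcal F_u$. The right side of (4) is therefore $E\{S(u)U\mid\mathcal F_u\}/S(u)=\eta(u)$. ∎

### B.3. Efficiency: proof of Theorem 1(b)

Work under $F^\circ$. For integers $k\ge1$, put
$$
B_k=K\wedge k,\qquad D_k=D(B_k,\eta),\qquad \mu_k=\mu(B_k,\eta).
$$
The variable $D_k$ is bounded, and $\mu_k=E(D_k\mid O)$ by Lemma 1(ii). Thus $\mu_k-\psi$ is the score of $\{1+\varepsilon(D_k-\psi)\}\,dF^\circ$, and $E(\mu_kv)=E(D_kv)=0$ for every kernel score $v$.

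Since $H$ is binary, the variables $H\{H-\eta(u)\}$ and $|H-\eta(u)|/2$ both have mean $\eta(u)\{1-\eta(u)\}$ given $\mathcal F_u$. The derivative of $\psi$ along the $k$th submodel is therefore
$$
V_k:=\mathrm{cov}(H,D_k)=\psi(1-\psi)+E\int\eta(1-\eta)\,dB_k,
$$
which increases to $V$.

By Lemma 1(i), $H_k:=E(\mu_k\mid X)=D(SB_k,\eta)$. The weight $SB_k=1\wedge kS$ is positive and nonincreasing, and starts from one. So $H_k$ is a weighted average of $H$ and values of $\eta$, and lies in $[0,1]$. For $l\ge k$, conditioning first on $O$ and then on $X$ gives
$$
\begin{aligned}
\|\mu_l-\mu_k\|^2&=E\{(\mu_l-\mu_k)(D_l-D_k)\}=E\{(H_l-H_k)(D_l-D_k)\}\\
&\le E\int|H-\eta|\,d(B_l-B_k)=2(V_l-V_k).
\end{aligned} \tag{9}
$$

Suppose $V<\infty$. Then $(\mu_k)$ is Cauchy in $L_2(P)$. Its limit is $\mu$, because $\mu_k=\mu$ once $k\ge K(t_0)$. Hence $\mu-\psi\in\mathbb T_F$ and $E(\mu v)=0$. Lemma 1(i) gives $E(\mu\mid X)=H$ under every full-data law generating $P$ with the kernels (1). For any score (2), therefore,
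$$
E\{(\mu-\psi)s\}=E(\mu h)=E(Hh).
$$
So $\mu-\psi$ is a gradient in the tangent space. Its variance is
$$
\lim_k\mathrm{cov}(\mu,\mu_k)=\lim_k\mathrm{cov}(\mu,D_k)=\lim_k\mathrm{cov}(H,D_k)=V.
$$

Conversely, suppose a gradient $\varphi$ exists. Since $\mu_1=\eta(R)\in[0,1]$, inequality (9) gives
$$
V_l=E\{\varphi(\mu_l-\psi)\}\le\|\varphi\|\{1+(2V_l)^{1/2}\}.
$$
Hence the $V_l$ are bounded, and $V<\infty$. ∎

### B.4. The projections: proof of Theorem 1(c)

Suppose $E(U^2)<\infty$. Then
$$
E\int\eta\,dK=E\int H\,dK\le E\{HK(t_0)\}=E(U^2)<\infty, \tag{10}
$$
so $V<\infty$. The conditional mean-zero properties in Appendix A make $\mathbb T_F$, $\mathbb T_\pi$ and $\mathbb T_G$ mutually orthogonal. We have $IF_0=(\mu-\psi)+IF_\pi+IF_G$ with $\mu-\psi\in\mathbb T_F$. It therefore suffices to show that $IF_\pi\in\mathbb T_\pi$ and $IF_G\in\mathbb T_G$.

Write $IF_G=I_2-I_1$, where
$$
I_1=1\{0<R\le t_0\}K(R)\eta(R),\qquad I_2=\int_{(0,R]}\eta\,dK.
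$$
Conditioning on $X$ gives $\|IF_\pi\|^2+\|I_1\|^2=E\int\eta^2\,dK$, which is finite by (10). By subtraction, $IF_G$ and $I_2$ are also square integrable.

Consider the bounded functions
$$
1\{\pi\ge1/k\}\,IF_\pi,\qquad -1\{A=a\}\int_{(0,t_0]}1\{K\le k\}K\eta\,dM .
$$
The first is a function of $(A,W)$ with mean zero given $W$. The second is a function of $O$ with mean zero given $(X,A)$, by (1) and Fubini's theorem. Multiplying the relevant kernel by one plus $\varepsilon$ times the function preserves the criteria. The two functions are thus scores in $\mathbb T_\pi$ and $\mathbb T_G$, respectively. They converge pointwise to $IF_\pi$ and $IF_G$ and are dominated by $|IF_\pi|$ and $I_1+I_2$, so they converge in $L_2(P)$. ∎

## Appendix C. Robustness

*Proof of Proposition 1.* Put $K^*=1/(\pi^*G^*)$, $\eta^*(0)=Q^*$ and $\eta^*(u)=H$ for $u>t_0$. We have $dK^*=K^*d\Lambda^*$ on $(0,t_0]$, including at jumps. The argument for (5) therefore gives $\mu^*=\mu(K^*,\eta^*)$. Since $SK^*=\rho$, Lemma 1(i) and iterated expectations give
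$$
P\mu^*-\psi=E\int(H-\eta^*)\,d\rho=E\int(\eta-\eta^*)\,d\rho .
$$
The atom of $d\rho$ at zero is $\pi/\pi^*-1$, which yields the first term of (8). On $(0,t_0]$,
$$
d\rho=\rho\,d(\Lambda^*-\Lambda),\qquad \rho(u)=E[1\{A=a,\,C\ge u\}K^*(u)\mid X],
$$
which yields the second. Condition (7) justifies each interchange of integrals. ∎

## Appendix D. Convergence rates

### D.1. Proof of Corollary 1

Decompose
$$
P_n\hat\mu-\psi=P_n(\mu-\psi)+(P_n-P)(\hat\mu-\mu)+(P\hat\mu-\psi).
$$
If random functions $\hat f$ lie in a Donsker class and $\|\hat f-f\|=o_p(1)$ for some $f\in L_2(P)$, then $(P_n-P)(\hat f-f)=o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24). This handles the middle term. By (8) and the Cauchy–Schwarz inequality,
$$
\delta\,|P\hat\mu-\psi|\le\|\hat\pi-\pi\|\,\|\hat Q-Q\|+P\Big|\int\hat G^{-1}dJ\Big|.
$$
Integration by parts gives
$$
\Big|\int\hat G^{-1}dJ\Big|=\Big|\frac{J(t_0)}{\hat G(t_0)}-\int_{(0,t_0]}J(u-)\,d(1/\hat G)(u)\Big|\le\frac2\delta\sup_{t\le t_0}|J(t)|.
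$$
Either form of Assumption 2 now gives $P\hat\mu-\psi=o_p(n^{-1/2})$. ∎

### D.2. A bound on $J(t_0)$ alone is not enough

Take $t_0=1$ and $\pi=1/2$, with no covariates and no censoring. Let $Z_a$ stay in a transient state other than $j$ until time 1, when it moves to $j$ with probability $1/2$. Then $\eta(u)=1/2$ for $u<1$. With $\varepsilon=n^{-1/12}$, choose
$$
\hat\pi=\pi,\qquad \hat Q=Q,\qquad \hat\Lambda(u)=\varepsilon u,\qquad \hat\eta(u)=\tfrac12+\varepsilon(u-\tfrac12).
$$
Here $J(1)=0$, the first rate condition holds trivially, and Assumption 1 holds. The $\hat\mu$ are uniformly bounded functions of $(A,H)$ converging to $\mu$, so Assumption 3 holds too. Yet (8) gives
$$
P\hat\mu-\psi=-\varepsilon^2\int_0^1(u-\tfrac12)e^{\varepsilon u}\,du\sim-\frac{n^{-1/4}}{12},
$$
so the conclusion of Corollary 1 fails.
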